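# An Exact Communication Condition for Observer-Based Tracking of Multi-Axis Lipschitz Nonlinear Multi-Agent Systems under Periodic Interruptions and Arbitrary Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies observer-based tracking for Lipschitz nonlinear multi-agent systems (MASs) whose inputs vanish during periodic communication interruptions. While communication works, the digraph contains a spanning tree rooted at the leader and may switch arbitrarily fast. First, under a standard observer inequality, one periodic linear matrix inequality (LMI) is shown to guarantee tracking for all sufficiently large heterogeneous coupling gains of bounded ratio. The LMI contains no graph data. Second, suppose the linear part of each agent consists of $d\ge n$ identical axes of order $n$. Then the same LMI is necessary for exponential tracking that is uniform over all time-varying nonlinearities with the given Lipschitz constant. This holds for every nonanticipative protocol, including nonlinear and centralized ones. Third, under the gain inequalities of Zhang, Jiang and Wang, and for any $d\ge1$, a constant feedback matrix with large coupling gains tolerates every positive communication rate if interruptions are shorter than an explicit bound. Aperiodic and partial interruptions are also treated. Finally, a critical rate is computed exactly in an example.

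## I. Introduction

In coordinated tracking, followers must reproduce the trajectory of a leader using information from their neighbors. Their states often have to be estimated, and their links may be available only part of the time. A basic question is how much communication is needed.

For Lipschitz agents, Wen et al. [2] proved consensus under intermittent communication on a fixed strongly connected graph. Zhang, Jiang and Wang [1] included observers, switching digraphs and heterogeneous coupling gains. If communication works for a time $\delta$ in each period $w$, their Theorem 1 requires
$$\delta/w>\hat l/(\hat\gamma+\hat l),$$
where $\hat\gamma$ and $\hat l$ bound the decay and growth rates of a quadratic function. Related sufficient conditions on connected and disconnected times appear in [3], [4]. Recently, Xu et al. [5] obtained a balance of decay and growth rates for random link failures.

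More is known for linear agents. Switching among connected graphs is studied in [6], [7], and unstable agents on jointly connected networks in [8]. Koo, Lee and Shim [9] give an exact stability condition for a distributed observer whose couplings commute with the dynamics. In that setting, large gains compensate for brief connections. Networks that never contain a spanning tree, as allowed in [5], [8], [9], are not considered here.

For underactuated Lipschitz agents, the criteria above are only sufficient, and I know of no matching impossibility result. The contributions are as follows.

1. A periodic LMI guarantees tracking with large coupling gains, without dwell time or knowledge of the active graph. It is feasible whenever the conditions of [1] hold.
2. For agents with $d\ge n$ axes of order $n$, the LMI is necessary for uniform tracking by any nonanticipative protocol that vanishes during interruptions. This covers second-order agents in the plane and third-order agents in space.
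3. For every plant satisfying the gain inequalities of [1], an explicit and strictly weaker communication condition is obtained with a constant feedback matrix and large coupling gains. For short interruptions it puts no lower bound on the rate.

Several tools are borrowed. Clock-dependent Lyapunov functions are used in [10], [11], and the Riccati bound for norm-bounded uncertainty is classical [12]. The high-gain decomposition goes back to [13]. Lemma 1 is a quantitative form of the contraction argument in [14]; see also [9]. Theorems of alternatives for control LMIs appear in [15], and proving exactness of a test by replicating the plant is an idea used in [16]. The main new step turns a dual solution of the periodic LMI into a nonlinearity that defeats a given protocol.

## II. Graph Theory and Problem Formulation

### A. Graph Theory

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. Put $a_{ij}(t)=1$ if follower $i$ receives information from node $j\ne i$ at time $t$, and $a_{ij}(t)=0$ otherwise. These functions need only be measurable. The graph is *rooted* at time $t$ if every follower can be reached from node $0$.

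For $0<\delta<w$, let
$$T^{\rm on}=\bigcup_{k\ge0}[kw,kw+\delta),\qquad T^{\rm off}=[0,\infty)\setminus T^{\rm on},\qquad \tau=w-\delta .$$
The indicator of $T^{\rm on}$ is $\chi$.

### B. Problem Formulation

The agents obey
$$\dot x_i=Ax_i+Bu_i+f(t,x_i),\qquad y_i=Cx_i,\qquad i=0,\dots,N,\tag{1}$$
with $u_0=0$. Here $A\in\mathbb R^{n\times n}$, and $B\in\mathbb R^{n\times m}$ has full column rank after redundant inputs are removed.

The state is $x_i\in\mathbb R^{n\times d}$ and the input is $u_i\in\mathbb R^{m\times d}$. Each column is an *axis*, and $f$ may couple the axes. Equivalently, the linear part is $(I_d\otimes A,I_d\otimes B,I_d\otimes C)$. The model of [1] is the case $d=1$ with autonomous $f$.

Write $\langle x,y\rangle=\operatorname{tr}(x^Ty)$, $|x|^2=\langle x,x\rangle$, and $|x|_P^2=\langle x,P^{-1}x\rangle$ for $P\succ0$. The tracking errors are $e_i=x_i-x_0$. If a protocol uses estimates $\hat x_i$, put $\Psi_i=\hat x_i-x_i$.

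*Assumption 1:* The graph is rooted at almost every $t\in T^{\rm on}$.

*Assumption 2:* $f\in\mathcal F_\rho$ for a given $\rho>0$. This means that $f$ is measurable in $t$, $f(\cdot,0)$ is locally bounded, and $|f(t,x)-f(t,y)|\le\rho|x-y|$.

*Assumption 3:* There are $\bar G$ and $P_2\succ0$ with
$$(A+\bar GC)P_2+P_2(A+\bar GC)^T+\rho^2I+P_2^2\prec0 .$$

Assumption 3 follows from inequality (13) of [1], with $\bar Q=\bar GCP_2$.

*Definition 1:* A protocol achieves *uniform tracking* over a class of nonlinearities if there are $M,\lambda>0$ such that
$$\max_i|e_i(t)|\le M\mathrm e^{-\lambda t}\max_i\big(|e_i(0)|+|\Psi_i(0)|\big)$$
for all initial states and all $f$ in the class. The terms $\Psi_i$ are omitted if there is no observer.

*Definition 2:* For given initial data and graph signal, a *nonanticipative protocol* assigns to each $f$ locally integrable inputs that vanish on $T^{\rm off}$. If two nonlinearities agree at all times in $[0,t)$, their inputs must agree almost everywhere on $[0,t)$.

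Such a protocol may be nonlinear, dynamic and centralized. It may use all states and evaluate $f$ at present and past times.

The coupling gains $\Gamma_i(t)$ are arbitrary measurable functions with
$$c\le\Gamma_i(t)\le\bar\Gamma c,\tag{2}$$
where $\bar\Gamma\ge1$ is fixed and $c>0$ is a design parameter.

*Lemma 1:* Let $\Phi(t,r)$ be the transition matrix of
$$\dot\xi_i=\Gamma_i\sum_{j=0}^Na_{ij}(\xi_j-\xi_i),\qquad \xi_0=0 .$$
Then $\|\Phi(t,r)\|_\infty\le1$ for $t\ge r$. For each $\varphi\in(0,1]$ there is $\mu=\mu(N,\bar\Gamma,\varphi)>0$ such that
$$\|\Phi(t,r)\|_\infty\le\mathrm e^{-\mu c(t-r)}$$
whenever $t-r\ge1/c$ and the graph is rooted on at least a fraction $\varphi$ of $[r,t]$.

*Proof:* The system matrix has nonnegative off-diagonal entries and nonpositive row sums. Hence $\Phi\ge0$ and $\Phi\mathbf1\le\mathbf1$ entrywise, which gives the first claim.

Rescale time so that $c=1$, and put $D=N\bar\Gamma$. Consider a cell of length at most $1$, starting at $r$, whose rooted times have measure at least $m_0>0$. Let $\xi=\Phi(\cdot,r)\mathbf1$ and $h_i=\mathrm e^{D(t-r)}(1-\xi_i)\ge0$. Then $h_0\ge1$ and
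$$\dot h_i\ge\sum_ja_{ij}h_j\ge0 .$$

Split the cell into $N$ intervals, each with rooted measure at least $m_0/N$. Suppose that at the start of one of them, $h_j\ge a$ on a proper set $J$ of nodes containing $0$. At every rooted time an edge leaves $J$. Thus $\sum_{i\notin J}h_i$ increases by at least $am_0/N$, and one more node reaches the level $am_0/N^2$. After $N$ steps, all $h_i\ge(m_0/N^2)^N$. The transition matrix of the cell therefore has norm at most $1-\mathrm e^{-D}(m_0/N^2)^N$.

Now cut $[r,t]$ into $\lceil t-r\rceil$ equal cells. Their length lies in $[1/2,1]$. At least a fraction $\varphi/2$ of them have rooted fraction at least $\varphi/2$, and so rooted measure at least $\varphi/4$. The claim follows with $\mu=\frac\varphi2\mathrm e^{-D}(\varphi/(4N^2))^N$. ∎

For a matrix function $P(t)\succ0$ and a scalar function $\theta(t)>0$, put
$$Q=P^{-1},\qquad R=-\dot P+AP+PA^T+\rho^2\theta I+\theta^{-1}P^2 .$$

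*Lemma 2:* For every $x\in\mathbb R^{n\times d}$ and every linear operator $\Delta$ on $\mathbb R^{n\times d}$ with $\|\Delta\|\le\rho$,
$$\langle x,\dot Qx\rangle+2\langle Qx,(A+\Delta)x\rangle\le\langle Qx,RQx\rangle .$$

*Proof:* Put $v=Qx$. Use $\dot Q=-Q\dot PQ$ and $2\langle v,\Delta x\rangle\le\rho^2\theta|v|^2+\theta^{-1}|Pv|^2$. ∎

## III. Stability Analysis

The observer and the protocol have the structure used in [1]:
$$\dot{\hat x}_i=A\hat x_i+Bu_i+f(t,\hat x_i)+\bar G(C\hat x_i-y_i),\tag{3}$$
$$u_i=\chi(t)\Gamma_i(t)K(t)\sum_{j=0}^Na_{ij}(t)(\hat x_j-\hat x_i),\qquad\hat x_0=x_0 .\tag{4}$$
The leader term has the same sign as the neighbor terms, as in the error system (9) of [1].

The communication condition is the feasibility of
$$P\succ0,\qquad
\begin{pmatrix}\dot P-AP-PA^T-\rho^2\theta I+\kappa\chi BB^T&P\\P&\theta I\end{pmatrix}\succeq\varepsilon I\quad\text{a.e.}\tag{5}$$
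The unknowns are a continuous, piecewise $C^1$, symmetric $P(t)$, a piecewise continuous scalar $\theta(t)$, both $w$-periodic, and constants $\kappa\ge0$, $\varepsilon>0$. By the Schur complement, (5) gives some $\beta>0$ with
$$R+\beta P\preceq\kappa\chi BB^T .\tag{6}$$
The feedback matrix is
$$K=(B^TQB)^{-1}B^TQ .\tag{7}$$
Thus $KB=I$, and $BK$ is the projection onto the range of $B$ that is orthogonal for $|\cdot|_P$.

Along any trajectory, $f(t,x_i)-f(t,x_0)=\Delta_i(t)e_i$ for a measurable operator $\Delta_i$ of rank at most one and norm at most $\rho$. Apart from an additive term linear in the $\Psi_j$, the errors therefore satisfy
$$\dot e_i=(A+\Delta_i)e_i+\chi\Gamma_iBK\sum_{j=0}^Na_{ij}(e_j-e_i),\qquad e_0=0 .\tag{8}$$
Define
$$s_i=Ke_i,\qquad z_i=e_i-Bs_i,\qquad\nu(t)=\max_i|e_i(t)|_{P(t)} .$$
The next lemma describes one communication interval.

*Lemma 3:* Let Assumption 1 and (6) hold on $[0,\delta]$. There are $M,c_1$ such that, for $c\ge c_1$, every solution of (8) satisfies
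$$|z_i(\delta)|_{P(\delta)}\le\Big(\mathrm e^{-\beta\delta/2}+\frac Mc\Big)\nu(0),\qquad|Bs_i(\delta)|_{P(\delta)}\le\frac Mc\,\nu(0).$$
The constants do not depend on $d$, the operators $\Delta_i$, the graph signal, or the gains satisfying (2). For constant $P$, they can be chosen uniformly for $\delta$ in a compact subset of $(0,\infty)$.

*Proof:* Below, $M$ denotes constants with the stated independence. Put $\bar\nu=\max_{[0,\delta]}\nu$. Since $KB=I$,
$$\dot s_i=\Gamma_i\sum_ja_{ij}(s_j-s_i)+\dot Ke_i+K(A+\Delta_i)e_i .\tag{9}$$
Lemma 1 with $\varphi=1$ gives $\|\Phi(t,r)\|_\infty\le\mathrm e^{\mu}\mathrm e^{-\mu c(t-r)}$ for $0\le r\le t\le\delta$. By variation of constants,
$$|s_i(t)|\le M\mathrm e^{-\mu ct}\nu(0)+M\bar\nu/c .\tag{10}$$

Next, $\dot z_i$ equals $(A+\Delta_i)(z_i+Bs_i)$ plus a term in the range of $B$. Also $B^TQz_i=0$. Lemma 2 and (6) give
$$\frac d{dt}|z_i|_P^2\le-\beta|z_i|_P^2+2|z_i|_P\,|(A+\Delta_i)Bs_i|_P .\tag{11}$$
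Integrating and using (10),
$$|z_i(t)|_P\le\mathrm e^{-\beta t/2}\nu(0)+M\int_0^t|s_i|\le\mathrm e^{-\beta t/2}\nu(0)+M\bar\nu/c .\tag{12}$$
Together, (10) and (12) yield $\bar\nu\le M\nu(0)+M\bar\nu/c$. Hence $\bar\nu\le2M\nu(0)$ for large $c$. Substitute this in (10) and (12), and use $\mathrm e^{-\mu c\delta}\le1/(\mu c\delta)$. ∎

The following two lemmas deal with the case where (5) has no solution.

*Lemma 4:* Suppose (5) is infeasible. Then there are bounded $w$-periodic $n\times n$ matrix functions $X,Y,W$ and a periodic positive semidefinite matrix measure $S$ such that
$$dX=(-A^TX-XA+Y+Y^T)\,dt+dS,\tag{13}$$
$$\begin{pmatrix}X&Y\\Y^T&W\end{pmatrix}\succeq0,\qquad\operatorname{tr}W=\rho^2\operatorname{tr}X\quad\text{a.e.}\tag{14}$$
The function $X$ is right-continuous and locally of bounded variation. Moreover, $B^TX=0$ on $T^{\rm on}$ and $\inf_t\operatorname{tr}X(t)>0$.

*Proof:* Work on the circle $\mathbb R/w\mathbb Z$. Consider all triples consisting of a symmetric $C^1$ function $P$, a continuous $\theta$, and a continuous scalar function $k$ that vanishes on $[\delta,w]$. Map such a triple to the pair $(\mathcal M,P)$, where $\mathcal M$ is the block matrix in (5) with $k$ in place of $\kappa\chi$.

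This map is linear. Its range misses the open convex cone of continuous pairs that are positive definite everywhere. Otherwise (5) would hold with $\kappa=\max k$.

By the Hahn–Banach and Riesz theorems, the range is annihilated by a nonzero pair of positive semidefinite matrix measures
$$Z=\begin{pmatrix}X&Y\\Y^T&W\end{pmatrix}\quad\text{and}\quad S .$$
Varying $\theta$ gives $\operatorname{tr}W=\rho^2\operatorname{tr}X$. Varying $k$ gives $B^TXB=0$ on $(0,\delta)$. Varying $P$ gives the distributional identity
$$\dot X=-A^TX-XA+Y+Y^T+S .$$

The right side is a finite measure. So $X$ has a density of bounded variation, which we take right-continuous. Since $\operatorname{tr}Z=(1+\rho^2)\operatorname{tr}X$, all of $Z$ has a bounded density. This proves (13) and (14). Positivity and right-continuity give $B^TX=0$ on $[0,\delta)$.

If $X=0$, then $Z=0$ and $S=0$, which is excluded. By (14), $|\operatorname{tr}Y|\le\rho\operatorname{tr}X$. Hence (13) shows that $\mathrm e^{2(\|A\|+\rho)t}\operatorname{tr}X(t)$ is nondecreasing on $\mathbb R$. Since $\operatorname{tr}X$ is periodic and nonzero, it has a positive lower bound. ∎

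*Lemma 5:* Let $X$ be as in Lemma 4 and let $\eta>0$. There are times $0=t_0<t_1<\cdots\to\infty$ with the following property. Whenever $p_k\in\mathbb R^{n\times d}$ satisfies $p_kp_k^T=X(t_k)$, there is a nowhere vanishing Lipschitz function $p$ on $[t_k,t_{k+1}]$ with
$$p(t_k)=p_k,\qquad pp^T\preceq X\ \text{everywhere},\qquad|\dot p+A^Tp|\le(\rho+\eta)|p|\ \text{a.e.}\tag{15}$$

*Proof:* Put $\alpha=\sqrt{\operatorname{tr}X}$, so that $0<\alpha_-\le\alpha\le\alpha_+$ for some constants. This function is periodic and right-continuous, and it has left limits. Given $h>0$, we can therefore choose the times so that $t_{k+1}-t_k\le h$ and $\alpha\le\alpha(t_k)+h$ on $[t_k,t_{k+1})$.

For $\epsilon>0$ let
$$X_\epsilon=X+\epsilon\,\mathrm e^{-A^Tt}\mathrm e^{-At}\succ0,\qquad F_\epsilon=-A^T+Y^TX_\epsilon^{-1}.$$
By (13), $dX_\epsilon=(F_\epsilon X_\epsilon+X_\epsilon F_\epsilon^T)dt+dS$. Solve $\dot p_\epsilon=F_\epsilon p_\epsilon$ with $p_\epsilon(t_k)=p_k$. The difference $X_\epsilon-p_\epsilon p_\epsilon^T$ satisfies the same measure equation as $X_\epsilon$ and is positive semidefinite at $t_k$. Since $S\succeq0$, variation of constants gives $p_\epsilon p_\epsilon^T\preceq X_\epsilon$ on $[t_k,t_{k+1}]$.

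The block inequality in (14) remains true with $X_\epsilon$ in place of $X$. Its Schur complement gives
$$|\dot p_\epsilon+A^Tp_\epsilon|^2=|Y^TX_\epsilon^{-1}p_\epsilon|^2\le\operatorname{tr}(Y^TX_\epsilon^{-1}Y)\le\operatorname{tr}W=\rho^2\alpha^2 .$$
Along a sequence $\epsilon\to0$, the functions $p_\epsilon$ converge uniformly and their derivatives converge weakly in $L^2$. The last bound defines a closed convex set, so the limit satisfies
$$pp^T\preceq X,\qquad|\dot p+A^Tp|\le\rho\alpha\le\rho(\alpha(t_k)+h)\quad\text{a.e. for the second bound.}$$
In particular $|\dot p|\le L:=(\|A\|+\rho)\alpha_+$, and so $|p(t)|\ge\alpha(t_k)-Lh$. Since $\alpha(t_k)\ge\alpha_-$, one sufficiently small $h$ gives (15) for all $k$. ∎

The main result can now be stated.

**Theorem 1:** Suppose Assumptions 1–3 hold.

1. If (5) is feasible, there is $c_0$ such that, for every $c\ge c_0$ and every $d\ge1$, the protocol (3), (4), (7) achieves uniform tracking over $\mathcal F_\rho$. The same constants serve for all graph signals satisfying Assumption 1 and all gains satisfying (2).
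2. If (5) is infeasible and $d\ge n$, no nonanticipative protocol achieves uniform tracking over $\mathcal F_\rho$, whatever the graph signal. Moreover, for each such protocol and each $\rho'>\rho$, some initial state and some $f\in\mathcal F_{\rho'}$, linear in $x$, give $\inf_{t\ge0}|e_1(t)|>0$.

In particular, for $d\ge n$, a nonanticipative protocol achieving uniform tracking over $\mathcal F_\rho$ exists if and only if (5) is feasible.

*Proof:* *Part 1.* For $t\in[kw,kw+\delta)$, Lemma 3 gives
$$\nu(kw+\delta)\le(\mathrm e^{-\beta\delta/2}+2M/c)\,\nu(kw).$$
For $t\in[kw+\delta,(k+1)w)$, Lemma 2 and (6) give $\frac d{dt}|e_i|_P^2\le-\beta|e_i|_P^2$. Hence, for all large $c$,
$$\nu((k+1)w)\le\mathrm e^{-\beta w/4}\nu(kw).$$
For fixed $c$, the coefficients of (8) are bounded. Its transition operator therefore decays exponentially, uniformly in the initial time, the $\Delta_i$, the graph signal and the gains.

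The observer errors satisfy $\dot\Psi_i=(A+\bar GC+\tilde\Delta_i)\Psi_i$ with $\|\tilde\Delta_i\|\le\rho$. Apply Lemma 2 with $A+\bar GC$, $P_2$ and $\theta=1$. By Assumption 3, the $\Psi_i$ decay exponentially and uniformly. They enter (8) additively with bounded coefficients, so variation of constants proves uniform tracking.

*Part 2.* Take $X$ from Lemma 4. Fix initial data with $x_0(0)=0$ and $X(0)e_1(0)\ne0$. Let $b_0>0$ be the sum of the singular values of $X(0)^{1/2}e_1(0)$. Fix $\eta>0$ and $\gamma\in(0,1]$, and take the times $t_k$ from Lemma 5.

We construct $f$ one interval at a time. Suppose it is defined for times in $[0,t_k)$. By nonanticipation, $e_1(t_k)$ is the same for every continuation of $f$. Since $d\ge n$, there is a singular value decomposition
$$X(t_k)^{1/2}e_1(t_k)=U\Sigma V^T,$$
with $U$ orthogonal, $V\in\mathbb R^{d\times n}$ and $V^TV=I_n$. Put $p_k=X(t_k)^{1/2}UV^T$. Then $p_kp_k^T=X(t_k)$.

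Every $p$ with $pp^T\preceq X(t_k)$ has the form $X(t_k)^{1/2}O$ with $\|O\|\le1$. For such $p$,
$$\langle p,e_1(t_k)\rangle\le\operatorname{tr}\Sigma=\langle p_k,e_1(t_k)\rangle .\tag{16}$$

Continue $p_k$ by Lemma 5, put $q=\dot p+A^Tp$, and define
$$f(t,x)=-\gamma\,\frac{\langle q(t),x\rangle}{|p(t)|^2}\,p(t),\qquad t\in[t_k,t_{k+1}).\tag{17}$$
Set $q=0$ on the null set where the derivative bound in (15) is unavailable. This recursion defines a single function $f\in\mathcal F_{\gamma(\rho+\eta)}$.

On $T^{\rm on}$ we have $B^Tp=0$, because $pp^T\preceq X$ and $B^TX=0$. On $T^{\rm off}$ we have $u_1=0$. Thus $\langle p,Bu_1\rangle=0$ almost everywhere, and on each interval
$$\frac d{dt}\langle p,e_1\rangle=\langle q,e_1\rangle+\langle p,f(t,e_1)\rangle=(1-\gamma)\langle q,e_1\rangle .$$
By (15) and (16), the pairing cannot decrease when $p$ is reset at $t_k$. Since $|p|\le\alpha_+$, we obtain
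$$|e_1(t)|\ge\frac{b_0}{\alpha_+}-(1-\gamma)(\rho+\eta)\int_0^t|e_1(r)|\,dr .\tag{18}$$

Taking $\gamma=1$ and $\eta=\rho'-\rho$ proves the second assertion of Part 2.

For the first, take $\gamma=\rho/(\rho+\eta)$. Then $f\in\mathcal F_\rho$, and the coefficient of the integral in (18) is $\eta$. Uniform tracking would give $e_1(t)\to0$ and $\int_0^\infty|e_1|\le M'$, with $M'$ independent of $\eta$. Then $b_0/\alpha_+\le\eta M'$ for every $\eta>0$, a contradiction. ∎

*Remark 1:* For fixed $w$, a solution of (5) remains a solution when $\delta$ increases. For $d\ge n$, the infimum of the feasible values of $\delta/w$ is therefore the exact critical communication rate.

To compute it, take $P$ piecewise affine and $\theta$ piecewise constant on a grid containing $0$ and $\delta$. Then (5) is affine in $t$ on each cell and reduces to finitely many LMIs at the cell ends. Nothing is lost in the limit, since any solution can be interpolated on a fine grid containing its break points.

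The nonlinearity (17) depends on time. For protocols of the form (4), one additional axis removes this dependence.

*Proposition 1:* Let (5) be infeasible, $d\ge n+1$ and $\rho'>\rho$. No protocol (3), (4) with bounded measurable gains chosen independently of $f$ achieves uniform tracking over the smooth autonomous members of $\mathcal F_{\rho'}$.

*Proof:* Take $\Psi_i(0)=0$. Then $\hat x_i=x_i$, and (4) acts on each axis separately. Write $x=(x',y)$, where $y$ is the last axis.

Fix $\rho''\in(\rho,\rho')$. The construction above, applied to the first $d-1$ axes, gives operators $\Delta(t)$ with $\|\Delta(t)\|\le\rho''$ and a trajectory with $|e_1'(t)|\ge b_1>0$. Fix $T>0$. After mollification, we may assume that $\Delta$ is smooth with bounded derivative and that $|e_1'(T)|\ge b_1/2$. Let $\operatorname{sat}$ be a smooth, bounded, $1$-Lipschitz map that is the identity on a ball containing all $x_i'(t)$, $t\le T$.

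Choose $\epsilon\in(0,\rho]$ so that $A+\epsilon I$ has an eigenvalue with real part $a\ne0$, and let $v$ be a corresponding left eigenvector. Some real solution of $\dot y_*=(A+\epsilon I)y_*$ satisfies $|v^*y_*(t)|^2=\mathrm e^{2at}$. Choose $h\in C_c^\infty(0,\infty)$ with $h(\mathrm e^{2at})=t$ on $[0,T]$. Then $\mathsf t(y)=h(|v^*y|^2)$ is smooth and has bounded gradient. Define
$$f(x',y)=\big(\Delta(\mathsf t(y/\Lambda))\operatorname{sat}(x'),\ \epsilon y\big).$$
Its Lipschitz constant is at most $\rho''+O(1/\Lambda)$, which is below $\rho'$ for large $\Lambda$.

Start the last axis of every agent at $\Lambda y_*(0)$. These axes remain equal to $\Lambda y_*(t)$, so the other axes reproduce the chosen trajectory on $[0,T]$. Hence $|e_1(T)|\ge b_1/2$, with initial errors independent of $T$. This excludes uniform tracking. ∎

We next derive explicit conditions with a constant feedback matrix, for every $d\ge1$. Let $P\succ0$ be constant and put $R_0=AP+PA^T+\rho^2I+P^2$. Suppose
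$$R_0+\beta P\preceq\kappa BB^T,\qquad R_0\preceq\ell P,\qquad\beta,\kappa>0,\quad\ell\ge0 .\tag{19}$$
Inequality (12) of [1] implies the first relation, and the second holds with $\ell=\hat l$. Both decay rates in [1] are at most $\beta$. The communication condition of [1] therefore implies
$$\beta w>(\beta+\ell)\tau .\tag{20}$$

Under (20), the pair $(\theta(t)P,\theta(t))$ solves (5) for a suitable $\kappa$. Indeed, put $\epsilon=(\beta\delta-\ell\tau)/w>0$, and take $\dot\theta/\theta=\epsilon-\beta$ on $T^{\rm on}$ and $\dot\theta/\theta=\epsilon+\ell$ on $T^{\rm off}$. Thus Theorem 1 covers every case certified by Theorem 1 of [1].

To weaken (20), define
$$\Omega=\|P^{-1/2}AP^{1/2}\|+\rho\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}},\qquad b=\kappa\lambda_{\max}(B^TQB),$$
$$g(\tau)=\int_0^\tau\min\{\beta+\ell,\ b\Omega^2r^2\}\,dr .$$
Note that $|(A+\Delta)x|_P\le\Omega|x|_P$ whenever $\|\Delta\|\le\rho$. Also, $g(\tau)<(\beta+\ell)\tau$ for all $\tau>0$.

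**Corollary 1:** Suppose Assumptions 1–3 and (19) hold. For all sufficiently large $c$, the protocol (3), (4) with the constant matrix (7) achieves uniform tracking over $\mathcal F_\rho$ if
$$\beta w>g(\tau).\tag{21}$$
In particular, every $\delta>0$ is admissible when
$$\tau\le\tau_0:=\Omega^{-1}\sqrt{3\beta/b}.$$

The conclusion extends to aperiodic cycles with communication times $\delta_k$ and interruption times $\tau_k$, where $\inf_k\delta_k>0$ and the lengths $w_k=\delta_k+\tau_k$ are bounded. In that case (21) is replaced by
$$\sum_{k=j}^{j+J-1}\big(g(\tau_k)-\beta w_k\big)\le M_0-\epsilon J\quad\text{for all }j,J,\tag{22}$$
for some $M_0$ and $\epsilon>0$.

*Proof:* Let $x(r)\ne0$ solve $\dot x=(A+\Delta)x$ with $Kx(0)=0$. The unit vector $x/|x|_P$ moves with speed at most $\Omega$ in the norm $|\cdot|_P$. Since $BK$ is an orthogonal projection,
$$|BKx(r)|_P\le\Omega r\,|x(r)|_P .$$
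Also $\kappa|B^TQx|^2\le b|BKx|_P^2$. Lemma 2 and (19) now give
$$\frac d{dr}\log|x|_P^2\le\min\{\ell,\ -\beta+b\Omega^2r^2\}.$$
Hence $|x(\tau)|_P\le\mathrm e^{(g(\tau)-\beta\tau)/2}|x(0)|_P$.

At the start of an interruption, split $e_i=z_i+Bs_i$ and propagate both parts by the linear system (8). The estimate just proved applies to $z_i$. The part $Bs_i$ grows by a factor of at most $\mathrm e^{\Omega\tau_k}$. By Lemma 3, cycle $k$ multiplies $\nu$ by at most
$$\mathrm e^{(g(\tau_k)-\beta w_k)/2}+\frac Mc\le\exp\Big(\frac{g(\tau_k)-\beta w_k}2+\frac{M'}c\Big),$$
where $M,M'$ are independent of $k$ and $c$. If $M'/c\le\epsilon/4$, then (22) gives uniform exponential stability of (8). The observer errors are handled as in Theorem 1.

Condition (21) is the periodic case of (22). Finally, $\tau\le\tau_0$ gives $g(\tau)\le b\Omega^2\tau^3/3\le\beta\tau<\beta w$. ∎

Reference [1] also considers a third mode, in which followers communicate with one another but not with the leader. If the inputs are switched off in that mode, Part 1 of Theorem 1 and Corollary 1 apply directly. The next result keeps the couplings active, so the agents need not detect the mode.

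**Corollary 2:** Suppose Assumptions 2 and 3 and (19) hold. Let every interval of length $T$ contain rooted times of total measure at least $\delta>0$, where
$$T<\frac{\beta}{\Omega(\beta+2\Omega)} .\tag{23}$$
At all other times the graph is arbitrary. Then (3), (4), (7), with $\chi$ replaced by $1$, achieves uniform tracking over $\mathcal F_\rho$ for all sufficiently large $c$.

*Proof:* For (8) with $\chi=1$, put $\zeta=\max_i|z_i|_P$ and $\sigma=\max_i|Bs_i|_P$. Equations (9) and (11) now hold at all times. With $c\ge1/T$ and $\mu$ from Lemma 1 for $\varphi=\delta/T$, they give
$$\zeta(t)\le\mathrm e^{-\beta t/2}\zeta(0)+\Omega\int_0^t\mathrm e^{-\beta(t-r)/2}\sigma(r)\,dr,$$
$$\sigma(t)\le\mathrm e^{-\mu cT}\sigma(t-T)+\Omega\int_{t-T}^t(\zeta+\sigma)(r)\,dr,\qquad t\ge T .$$

Fix $\lambda\in(0,\beta/2)$. Let $\bar\zeta$ and $\bar\sigma$ be the maxima of $\mathrm e^{\lambda t}\zeta$ and $\mathrm e^{\lambda t}\sigma$ on an interval $[0,t_*]$. Then
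$$\bar\zeta\le\nu(0)+\frac{\Omega\,\bar\sigma}{\beta/2-\lambda},\qquad
\bar\sigma\le M\nu(0)+\mathrm e^{\lambda T}\big(\mathrm e^{-\mu cT}\bar\sigma+\Omega T(\bar\zeta+\bar\sigma)\big),$$
where $M\nu(0)$ accounts for $t\le T$.

By (23), $\Omega T(1+2\Omega/\beta)<1$. For small $\lambda$ and large $c$, the two inequalities therefore bound $\bar\zeta+\bar\sigma$ by a multiple of $\nu(0)$ that is independent of $t_*$. The same bound holds from every initial time. The observer errors are handled as before. ∎

*Remark 2:* These results use high gain. The bounds obtained for $c$ grow with $N$ and as $\delta\to0$, and they are not optimized. Necessity of (5) is not claimed for $d<n$. The converse also does not cover designs that use future values of $f$, or predictors that keep actuating during interruptions, such as those in [17].

## IV. Numerical Examples

Both examples use the following data, with any $d\ge1$:
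$$A=\begin{pmatrix}-4&4\\-4&-4\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=I,\qquad\rho=5 .$$
Assumption 3 holds with $P_2=I$ and $\bar G=-10I$.

We first bound what (20) can certify. For any plant, (19) forces $n-m$ eigenvalues of $P^{-1/2}R_0P^{-1/2}$ to be at most $-\beta$, and all of them to be at most $\ell$. Taking the trace,
$$m\ell-(n-m)\beta\ge2\operatorname{tr}A+\operatorname{tr}(\rho^2P^{-1}+P)\ge2(\operatorname{tr}A+n\rho).$$
So whenever $\operatorname{tr}A+n\rho\ge0$, the condition of [1] requires $\delta/w>1-m/n$.

For the present plant this inequality gives $\ell\ge\beta+4$. The $(1,1)$ entry of (19) reads
$$(P_{11}-4)^2+(P_{12}+4)^2-7+\beta P_{11}\le0,$$
so $\beta\le8-P_{11}-9/P_{11}\le2$. Thus the condition of [1] requires
$$\frac\delta w>\frac{\ell}{\beta+\ell}\ge\frac34$$
for every choice of its parameters.

*Example 1 (an exact threshold):* Suppose $\delta>\tau$. Let
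$$h(k)=-8+8k+10\sqrt{1+k^2},\qquad\text{so that}\quad h(0)=2,\quad h(-4/3)=-2 .$$
Choose a smooth periodic $k(t)$, supported in $(0,\delta)$ modulo $w$, such that $\epsilon=-\frac1w\int_0^wh(k(t))\,dt>0$. Let $p>0$ be a periodic solution of $\dot p=(h(k)+\epsilon)p$, and set
$$P=p\begin{pmatrix}1&k\\k&1+k^2\end{pmatrix},\qquad\theta=\frac p5\sqrt{1+k^2}.$$
Then $R=-\epsilon pI$ on $T^{\rm off}$ and $R_{11}=-\epsilon p$ on $T^{\rm on}$. Hence (5) holds for large $\kappa$, and every rate above $1/2$ is sufficient.

Now let $\tau=\pi/4$, and take $f(t,x)=\Delta(t)x$ with
$$\Delta=\begin{pmatrix}3&-4\\4&3\end{pmatrix}\ \text{on }T^{\rm on},\qquad\Delta=5I\ \text{on }T^{\rm off}.$$
This function belongs to $\mathcal F_5$. On $T^{\rm on}$ we have $A+\Delta=-I$, and the transition matrix of an interruption is $-\mathrm e^{\tau}I$. For any inputs vanishing on $T^{\rm off}$, each period multiplies the first row of $e_i$ by $-\mathrm e^{\tau-\delta}$.

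For $\tau=\pi/4$, uniform tracking over $\mathcal F_5$ is therefore possible exactly when $\delta/w>1/2$. Here this holds even for $d=1$.

*Example 2 (arbitrarily small rates):* Take
$$P=\begin{pmatrix}3&-4\\-4&9\end{pmatrix},\qquad\beta=1,\qquad\kappa=99 .$$
Then
$$R_0+\beta P-\kappa BB^T=\begin{pmatrix}-3&4\\4&-8\end{pmatrix}\prec0 .$$
The eigenvalues of $P$ are $1$ and $11$. Hence $b=27$ and $\Omega\le\sqrt{11}(4\sqrt2+5)<36$, which gives $\tau_0>1/108$.

By Corollary 1, every positive communication rate is sufficient when $\tau\le1/108$. The same plant thus has critical rate $0$ for short interruptions and $1/2$ for interruptions of length $\pi/4$. No condition on the ratio $\delta/w$ alone can be exact.

## V. Conclusions

Under the observer inequality and with large heterogeneous gains, one periodic LMI guarantees tracking for Lipschitz MASs with intermittent communication and arbitrary switching among rooted digraphs. When the agents have at least as many axes as their order, the LMI is also necessary for uniform tracking by nonanticipative protocols that vanish during interruptions. For every plant satisfying the gain inequalities of [1], the communication condition has been strictly weakened, and the rate restriction disappears for short interruptions. An exact condition for general plants with $d<n$ remains open.

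## References

[1] Y. Zhang, Y. Jiang and S. Wang, "Observer-based coordinated tracking control for nonlinear multi-agent systems with intermittent communication under heterogeneous coupling framework," arXiv:2206.14562, 2022.

[2] G. Wen, Z. Duan, Z. Li and G. Chen, "Consensus of multi-agent systems with Lipschitz nonlinear dynamics and intermittent communications," *Proc. Chinese Control Conf.*, 2012.

[3] "Tracking consensus of networked random nonlinear multi-agent systems with intermittent communications," arXiv:2401.05808, 2024.

[4] G. Casadei, L. Marconi and A. Isidori, "About synchronization of homogeneous nonlinear agents over switching networks," arXiv:1409.4234, 2014.

[5] H. Xu, B. Wang, S. Liu, C. Shen, X. Meng and G. Wen, "A network transformation mapping approach to synchronization of multi-agent systems with disconnected switching topologies," arXiv:2604.23203, 2026.

[6] M. E. Valcher and I. Zorzan, "On the consensus of homogeneous multi-agent systems with arbitrarily switching topology," *Automatica*, 2017.

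[7] "Consensus of homogeneous agents with general linear dynamics under switching communication networks," arXiv:2201.07532, 2022.

[8] Y. Chen, T. Liu and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[9] S. Koo, J. G. Lee and H. Shim, "On stability of a distributed observer over switching networks: The case of commutative coupling," arXiv:2609.26065, 2026.

[10] C. Briat, "Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints," *Automatica*, 2013.

[11] W.-H. Chen, J. Zhong and W. X. Zheng, "Delay-independent stabilization of a class of time-delay systems via periodically intermittent control," *Automatica*, 2016.

[12] P. P. Khargonekar, I. R. Petersen and K. Zhou, "Robust stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$ control theory," *IEEE Trans. Autom. Control*, 1990.

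[13] K.-K. D. Young, P. V. Kokotović and V. I. Utkin, "A singular perturbation analysis of high-gain feedback systems," *IEEE Trans. Autom. Control*, 1977.

[14] L. Moreau, "Stability of continuous-time distributed consensus algorithms," *Proc. IEEE Conf. Decision and Control*, 2004.

[15] V. Balakrishnan and L. Vandenberghe, "Semidefinite programming duality and linear time-invariant systems," *IEEE Trans. Autom. Control*, 2003.

[16] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992, 2022.

[17] S. Feng and P. Tesi, "Resilient control under denial-of-service: Robust design," *Automatica*, 2017.
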